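# On Beating the Ensemble Average and Gallager's Distance in the Convex Part of the Regular LDPC Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

For fixed $3\le l<r$ and large block length $n$, we construct $(l,r)$-regular LDPC codes whose weight distribution lies below the ensemble average by a factor $\exp(n^{\gamma(\omega)-o(1)})$, with $\gamma(\omega)>0$ explicit. This holds simultaneously for all relative weights $\omega$ in a compact subinterval of $(0,1/2)$ on which the average growth rate has positive second derivative. If Gallager's relative distance $\omega_{\min}$ lies in this convex range, as it does for $l=3$ and for $r\ge e^l$, the codes have minimum distance at least $n\omega_{\min}+n^{\gamma(\omega_{\min})-o(1)}$. For $(3,6)$-regular codes the gain exceeds $n^{1/4}$. In the convex range we also bound from below the lower tails of the weight and stopping set distributions.

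## 1 Introduction

Let $N(G,n\omega)$ be the number of codewords of weight $n\omega$ in a code $G$ of length $n$. Write $\bar N(n\omega)$ for its average over the $(l,r)$-regular LDPC ensemble, and $W(\omega)$ for the exponential growth rate of this average. Gallager [2] showed that regular codes attain the relative distance $\omega_{\min}$, the first positive zero of $W$; see also [3].

Rathi [1] compared individual codes with the average. For $W(\omega)>0$, and under two conditions on the dominant term of the second moment, he proved that asymptotically

$$\mathrm P\left(1-\epsilon\le \frac{N(G,n\omega)}{\bar N(n\omega)}\le 1+\epsilon\right)\ge 1-\frac{\delta(\omega,l,r)}{\epsilon^2},\tag{1}$$

with $\delta$ explicit. Barak and Burshtein [4] also studied this second moment. For code design, the interesting exceptions to (1) are those with too few codewords. One might hope to strengthen (1) by showing that no regular code falls far below the average on a whole interval of weights, so that $n\omega_{\min}$ is the best possible distance up to a logarithmic term. We show that this is false for many degree pairs, including $(3,6)$.

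Put $D=(l-1)(r-1)$. Let $\theta(\omega)$ be the correlation between two bits of a check node at weight $\omega$, defined in Section 2.2, and let

$$\gamma(\omega)=\frac{\ln (D\theta(\omega))}{\ln D}.$$

The function $W$ has a single inflection point $\omega_*$ in $(0,1/2)$, and $0<\gamma<1/2$ on the convex range $(0,\omega_*)$. Given a compact interval $I\subset(0,\omega_*)$, we construct for all large $n$ with $r\mid nl$ an $(l,r)$-regular code with

$$N(G,n\omega)\le \exp\left(-\frac{n^{\gamma(\omega)}}{\ln^6 n}\right)\bar N(n\omega)\qquad\text{for all }\omega\in I.\tag{2}$$

The bound is informative when $\omega_{\min}<\omega_*$. In that case the code can also be chosen with

$$d_{\min}(G)>n\omega_{\min}+\frac{n^{\gamma(\omega_{\min})}}{\ln^6 n}.\tag{3}$$

We prove $\omega_{\min}<\omega_*$ for $l=3$ and every $r\ge4$, and for every $l\ge3$ when $r\ge e^l$. Numerically it also holds for $(4,8)$, $(5,10)$ and $(6,12)$.

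We also show that, for $\omega\in I$ and $\ln^2 n\le t\le n^{\gamma(\omega)}/\ln^6n$,

$$\mathrm P\left(N(G,n\omega)\le e^{-t}\bar N(n\omega)\right)\ge\exp\left(-(t\ln^3n)^{1/\gamma(\omega)}\right).\tag{4}$$

No refinement of (1) can therefore give a smaller lower tail than (4).

For fixed degrees we know of no earlier existence result beyond $n\omega_{\min}+O(\ln n)$, which is what the union bound gives. For unrestricted codes, the Gilbert–Varshamov bound has been improved by a factor of order $n$ in code size, that is, by a logarithmic term in distance [6, 7]; see also [8]. Those results do not constrain the degrees. In the opposite direction, Ruozzi [5] bounded $\sum_wN(G,w)x^w$ from below by a Bethe partition function, for every linear code and $0<x\le1$. On the exponential scale such sums detect only the concave envelope of the spectrum, whereas our examples concern its convex part.

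The idea that short cycles govern the fluctuations of such counts is due to Robinson and Wormald [9]; see also [10]. Removing cycles of bounded length, studied for LDPC ensembles in [11], conditions only on an event of constant probability. We instead penalize cycles of logarithmic length, of which there are $n^{1-o(1)}$. Their effect on $\ln N$ is much smaller than their number, so the main terms have to cancel accurately. We obtain this cancellation by rewiring some edges with doubly stochastic weights and applying two classical inequalities for permanents. We also borrow the planted model (see [12]) and the use of nonbacktracking walks to detect correlated labels [13].

Section 2 describes the ensemble and collects the tools. Section 3 gives the construction and proves (2)–(4). Stopping sets are treated in Section 4, and Section 5 contains numerical values and open questions. One lemma is proved in the appendix.

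## 2 Preliminaries

### 2.1 LDPC Ensembles

Throughout, $3\le l<r$ are fixed, $m=nl$ is divisible by $r$, and $n$ is sufficiently large. Whenever $n\omega$ denotes a weight, it is an integer. The positive constants $c,C$ may change from line to line. They depend only on $l,r$ and the compact interval under consideration.

There are $n$ variable nodes with $l$ sockets each and $m/r$ check nodes with $r$ sockets each. Let $\mathcal V$ and $\mathcal C$ be the two sets of sockets. A graph $G$ is a bijection $\pi:\mathcal V\to\mathcal C$, and the ensemble $\mathbb G(n,l,r)$ is the uniform distribution on these bijections. A word is a codeword if every check node receives an even number of edges from its support.

A graph is *simple* if it has no multiple edges. Its parity-check matrix then has exactly $l$ ones per column and $r$ per row. The probability of being simple tends to $e^{-D/2}$ [14].

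Let $p(x)=((1+x)^r+(1-x)^r)/2$. The ensemble average is [1, eq. (2)]

$$\bar N(w)=\binom nw\binom{m}{lw}^{-1}\mathrm{Coeff}\left(p(x)^{m/r},x^{lw}\right).\tag{5}$$

For $0<\omega\le1/2$, let $\mu_\omega$ be the distribution on even weight vectors in $\{0,1\}^r$ that gives a vector of weight $j$ the probability $x_\omega^j/p(x_\omega)$. Here $x_\omega\in(0,1]$ is chosen so that the mean weight is $r\omega$. With $h$ the binary entropy in nats,

$$W(\omega)=\frac lr\ln p(x_\omega)-l\omega\ln x_\omega-(l-1)h(\omega).$$

This function is smooth, negative on $(0,\omega_{\min})$ and positive at $1/2$ [2]. We use two bounds, valid for $1\le w\le n/2$:

$$\bar N(w)\le (m+1)e^{nW(w/n)},\qquad \bar N(w)\le\left(C\sqrt{w/n}\right)^w.\tag{6}$$

Both follow by bounding the coefficient in (5) by $p(x)^{m/r}x^{-lw}$. For the first, take $x=x_{w/n}$ and use the entropy bounds for binomial coefficients. For the second, take $x=\sqrt{w/n}$ and use $p(x)\le1+2^rx^2$, $\binom nw\le(en/w)^w$, $\binom m{lw}\ge(n/w)^{lw}$ and $l\ge3$.

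### 2.2 The Convex Range

Let $\theta(\omega)$ be the correlation coefficient of two distinct coordinates under $\mu_\omega$.

**Lemma 2.1** [Convex Range] For $0<\omega<1/2$,

$$W''(\omega)=\frac{D\theta(\omega)-1}{\omega(1-\omega)(1+(r-1)\theta(\omega))},\qquad D\theta(\omega)\ge(l-1)\frac{1-(r-1)\omega}{1-\omega}.\tag{7}$$

The function $\theta$ is smooth and decreases strictly from $1/(r-1)$ to $0$. Hence $D\theta(\omega_*)=1$ for a unique $\omega_*\in(0,1/2)$, and $0<\gamma<1/2$ on $(0,\omega_*)$. If $l=3$ or $r\ge e^l$, then $\omega_{\min}<\omega_*$.

*Proof.* Let $Z$ be the weight of a vector drawn from $\mu_\omega$. Then

$$\mathrm{Var}\,Z=r\omega(1-\omega)(1+(r-1)\theta).$$

Also $W'=-l\ln x_\omega-(l-1)h'$ and $d\ln x_\omega/d\omega=r/\mathrm{Var}\,Z$. This gives the identity in (7). Since $Z\ne1$, we have $Z^2\ge2Z$ and so $\mathrm{Var}\,Z\ge r\omega(2-r\omega)$. This gives the inequality.

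Put $z=(1-x_\omega)/(1+x_\omega)$. Under $\mu_\omega$, the product of the signs $(-1)^{\text{bit}}$ of $j$ given coordinates has mean $(z^j+z^{r-j})/(1+z^r)$. The cases $j=1,2$ yield

$$\theta=\frac{z^{r-2}(1-z^2)}{1-z^{2r-2}}=\left(\sum_{j=0}^{r-2}z^{2j-r+2}\right)^{-1}.$$

As $\omega$ increases from $0$ to $1/2$, $z$ decreases from $1$ to $0$ and the sum increases strictly from $r-1$ to infinity. In particular $D\theta<l-1<\sqrt D$, so $\gamma<1/2$.

By (7), $\omega_*>1/(2r)$. For $(3,4)$ we have $\omega_{\min}=0.112\ldots<1/8$ [1, Table 2]. For the other pairs it suffices to show that $W(1/(2r))>0$.

The entropy of $\mu_\omega$ is $\ln p(x_\omega)-r\omega\ln x_\omega$, and it is maximal among distributions on even weight vectors with mean weight $r\omega$. Compare it with the distribution that has mass $3/4$ at zero and spreads mass $1/4$ evenly over the vectors of weight two. Using $h(\omega)\le\omega\ln(e/\omega)$, we get

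$$rW\left(\tfrac1{2r}\right)\ge l\left(h(\tfrac14)+\tfrac14\ln\tbinom r2\right)-\tfrac{l-1}2\ln(2er).$$

For $l=3$ the right side increases with $r$ and exceeds $0.11$ at $r=5$. For general $l$ and $r\ge7$ it is at least $\frac12(\ln(2er)-l)$, which is positive when $r\ge e^l$. □

### 2.3 Permanents

**Lemma 2.2** [Permanent Bounds] Let $A$ be a $K\times K$ matrix with entries in $[1/2,3/2]$ and average entry $\bar A$. Then

$$\frac{\mathrm{per}A}{K!}\le(e^2K)^4\exp\left(K(\bar A-1)\right).\tag{8}$$

If all row and column sums equal $K$, then $\mathrm{per}A\ge K!$.

*Proof.* The last statement is the theorem of Egorychev and Falikman [15] that a doubly stochastic matrix has permanent at least $K!/K^K$.

For (8) we use Bregman's theorem [16]: a 0–1 matrix whose $i$th row has at most $d_i$ ones has permanent at most $\prod_i(d_i!)^{1/d_i}$. Its extension to real entries is known [17], and we include the short argument.

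Let $s_i$ be the row sums of $A$ and let $d_i=\lceil s_i/2\rceil$. The $i$th row of $A/2$ is a convex combination of 0–1 vectors with at most $d_i$ ones. The permanent is linear in each row, so $\mathrm{per}A\le\prod_i2(d_i!)^{1/d_i}$.

Now $d!\le ed(d/e)^d$, $K/4\le d_i\le K$ and $2d_i\le s_i(1+4/K)$. Hence

$$\mathrm{per}A\le e^4(eK)^4\prod_i\frac{s_i}e\le(e^2K)^4\left(\frac{K\bar A}e\right)^K\le(e^2K)^4K!\,e^{K(\bar A-1)}.\qquad\square$$

## 3 Construction and Moment Calculations for Weight Distribution

Choose an integer $k\ge1$ with

$$D^{2k}\le n/\ln^5n,\tag{9}$$

and put $\kappa=1/\ln n$ and $\lambda=D^{2k}/(4\ln n)$. Thus $2k\le\ln n$ and $\lambda\le n\kappa^6$. All estimates below are uniform in $k$.

A *walk* from $u_1\in\mathcal V$ to $v_k\in\mathcal C$ consists of $k$ *rounds* $(u_i,u_i',v_i',v_i)$, $1\le i\le k$, such that

- $u_i\ne u_i'$ are sockets of one variable node;
- $v_i'\ne v_i$ are sockets of one check node;
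- $\pi(u_i')=v_i'$, and $\pi(u_{i+1})=v_i$ for $i<k$.

A walk crosses $2k-1$ edges, counted with repetition. Exactly $D^k$ walks have a prescribed socket, of the appropriate side, in a prescribed position.

We generate a graph in three steps.

**Step 1.** Draw $\pi$ from $\mathbb G(n,l,r)$. Independently color each variable socket red with probability $\kappa$, blue with probability $\kappa$, and black otherwise. An edge and its check socket inherit this color.

Let $\mathcal V_R,\mathcal C_R,\mathcal V_B,\mathcal C_B$ be the sets of red and blue sockets, and let $K=|\mathcal V_R|$. Let $H$ consist of these four sets together with the black edges. Given $H$, the red matching $\pi_R$ and the blue matching $\pi_B$ are independent and uniform.

**Step 2.** Call a walk *open* if every edge it crosses is black. Put $T(u,v)=D^{-k}$ if there is an open walk from $u$ to $v$, and $T(u,v)=0$ otherwise. Define

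$$L(u,v)=\sum_{a\in\mathcal V_B}T(u,\pi(a))\,T(a,v),\qquad u\in\mathcal V_R,\ v\in\mathcal C_R.$$

The matrix $T$ depends only on $H$, and $L$ only on $(H,\pi_B)$. Both have row and column sums at most $1$. If $L(u,v)>0$, an edge from $u$ to $v$ would complete a closed nonbacktracking path of length $4k$.

**Step 3.** Let $\mathcal E$ be the event that $K\ge1$ and $\lambda\max L\le1/4$. Outside $\mathcal E$, leave the graph unchanged. On $\mathcal E$, let $J$ be the all-one $K\times K$ matrix, let $\Pi=\mathrm{Id}-J/K$, and put

$$A=J-\lambda\,\Pi L\Pi.$$

The entries of $\Pi L\Pi$ are at most $2\max L$ in absolute value. So $A$ has entries in $[1/2,3/2]$, and all its row and column sums equal $K$. Replace $\pi_R$ by a bijection $\rho:\mathcal V_R\to\mathcal C_R$ drawn with probability $\prod_uA(u,\rho(u))/\mathrm{per}A$.

We write $\mathrm P$ and $\mathbb E$ for the law of the colored graph after Step 1, and $\mathrm Q$ and $\mathbb E_{\mathrm Q}$ for its law after Step 3. For a colored graph let

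$$\Phi=\prod_{u\in\mathcal V_R}A(u,\pi(u))\ \text{ on }\mathcal E,\qquad\Phi=0\ \text{ otherwise}.$$

**Lemma 3.1** [The Rewired Ensemble]

(a) $\Phi\le e^\lambda$, and $\mathbb E_{\mathrm Q}[X1_{\mathcal E}]\le\mathbb E[X\Phi]$ for every nonnegative function $X$ of the colored graph.

(b) Let $U\subset\mathcal V$ be fixed. If an event $\mathcal F$ depends only on the colors of the variable sockets and on the set $\pi(U)$, then $\mathrm Q(\mathcal F)\le9^{|U|}\mathrm P(\mathcal F)$.

(c) $\mathrm Q(\mathcal E)=1-o(1)$ and $\mathrm Q(G\text{ is simple})\ge e^{-D/2}-o(1)$.

*Proof.* (a) On $\mathcal E$, the density of $\mathrm Q$ with respect to $\mathrm P$ is $\Phi K!/\mathrm{per}A$. By Lemma 2.2 this is at most $\Phi$. Moreover,

$$\sum_u(\Pi L\Pi)(u,\pi(u))=\sum_uL(u,\pi(u))-\frac1K\sum_{u,v}L(u,v)\ge-1,$$

so $\Phi\le e^\lambda$ follows from $1+x\le e^x$.

(b) Condition on $(H,\pi_B)$, which has the same law under $\mathrm P$ and $\mathrm Q$. We may assume that $\mathcal E$ holds. Let $U_R=U\cap\mathcal V_R$ and $j=|U_R|$.

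Any two $j$-subsets $Y,Y'$ of $\mathcal C_R$ are exchanged by a permutation that moves at most $2j$ sockets. Composing with it maps $\{\rho(U_R)=Y\}$ bijectively to $\{\rho(U_R)=Y'\}$ and changes the weight of $\rho$ by a factor of at most $3^{2j}$. Hence each such event has conditional $\mathrm Q$-probability at most $9^j/\binom Kj$, while its conditional $\mathrm P$-probability is $1/\binom Kj$. Under our conditioning, $\mathcal F$ is a disjoint union of such events.

(c) With probability $1-o(1)$ we have $K\ge1$ and $|\mathcal V_B|\ge D^{2k}$. Fix such an $H$. The number $D^{2k}L(u,v)$ counts the edges of $\pi_B$ between two fixed sets, each of size at most $D^k$. The probability that it is at least $j$ is at most

$$\binom{D^k}j\left(\frac{D^k}{|\mathcal V_B|}\right)^j\le\frac1{j!}.$$

Taking $j=\lceil\ln n\rceil$ and summing over at most $m^2$ pairs gives $\mathrm Q(\mathcal E)=\mathrm P(\mathcal E)=1-o(1)$.

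The black and blue edges have the same law under $\mathrm P$ and $\mathrm Q$. They therefore contain no multiple edge with probability at least $e^{-D/2}-o(1)$. Under $\mathrm P$, the expected number of pairs of parallel edges with a red member is $O(\kappa)$. By (b) with $|U|=2$, the same is true under $\mathrm Q$. □

It remains to estimate $\mathbb E[N(G,n\omega)\Phi]$. Fix a compact interval $I\subset(0,\omega_*)$ and $\omega\in I$. Write $\theta=\theta(\omega)$, $q_1=\omega$ and $q_0=1-\omega$. We assume that $m\omega$ is even, since otherwise $N(G,n\omega)=0$ for every $G$.

A *labeling* $\sigma$ assigns a bit to every socket. It is constant on each variable node, has even weight on each check node, and has $m\omega$ ones on each side. Codewords of weight $n\omega$ correspond bijectively to labelings preserved by $\pi$, and every labeling is preserved with the same probability. Therefore

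$$\mathbb E[N(G,n\omega)\Phi]=\bar N(n\omega)\cdot\operatorname*{avg}_\sigma\mathbb E_\sigma[\Phi].\tag{10}$$

Here $\mathbb E_\sigma$ refers to the planted model: $\pi$ is uniform among the bijections preserving $\sigma$, and the colors are drawn as in Step 1.

Put $\xi=\sigma-\omega$. Define $\hat\theta=\hat\theta(\sigma)$ by letting $\omega(1-\omega)\hat\theta$ be the average of $\xi(v)\xi(v')$ over all ordered pairs of distinct sockets that share a check node. Call $\sigma$ *typical* if $|\hat\theta-\theta|\le\kappa$.

In a uniform labeling, the check nodes carry independent samples of $\mu_\omega$ conditioned on having total weight $m\omega$. By the local limit theorem, the conditioning event has probability at least $cn^{-1/2}$, uniformly on $I$ (compare [1, eq. (5)]). Hoeffding's inequality then shows that

$$\text{the fraction of atypical labelings is at most }C\sqrt n\,e^{-cn\kappa^2}.\tag{11}$$

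For $b\in\mathcal C_B$ and $a\in\mathcal V_B$, let

$$f(b)=\sum_{u\in\mathcal V_R}\xi(u)T(u,b),\qquad f'(a)=\sum_{v\in\mathcal C_R}T(a,v)\xi(v).$$

Both are at most $1$ in absolute value. For fixed $\sigma$ we consider ten functions of $H$, where $i\in\{0,1\}$:

- $K_i$ and $M_i$, the numbers of red and of blue edges with label $i$;
- $F_i$ and $F_i'$, the sums of $f$ and of $f'$ over the blue sockets with label $i$;
- $V=\sum_{b\in\mathcal C_B}f(b)^2$ and $V'=\sum_{a\in\mathcal V_B}f'(a)^2$.

Clearly $\mathbb E_\sigma K_i=\mathbb E_\sigma M_i=\kappa mq_i$. Let $m\Delta$ be the largest absolute deviation of any of the ten from its $\mathbb E_\sigma$-mean.

**Lemma 3.2** [Walk Statistics] For every typical $\sigma$:

(a) $(2i-1)\mathbb E_\sigma F_i$ and $(2i-1)\mathbb E_\sigma F_i'$ lie between $cm\kappa^2\theta^k$ and $Cm\kappa^2\theta^k$;

(b) $\mathbb E_\sigma V$ and $\mathbb E_\sigma V'$ are at most $Cm\theta^k$;

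(c) $\mathbb E_\sigma\exp(cn\kappa^2\Delta^2)\le C$.

The proof is in the appendix. We now derive the main estimate.

**Lemma 3.3** [First Moment after Rewiring] For all $\omega\in I$ and all $k$ satisfying (9),

$$\mathbb E_{\mathrm Q}[N(G,n\omega)1_{\mathcal E}]\le n^C\exp\left(-c\,\frac{(D\theta(\omega))^{2k}}{\ln^3n}\right)\bar N(n\omega).$$

*Proof.* Fix a typical $\sigma$. We claim that for every $H$,

$$\mathbb E_\sigma[\Phi\mid H]\le n^C\exp\left(-c\lambda\kappa^2\theta^{2k}+C\lambda\kappa^{-2}\Delta^2\right).\tag{12}$$

If $\Delta>\frac12\kappa\min(q_0,q_1)$, this follows from $\Phi\le e^\lambda$ when $C$ is large enough. We may thus assume the opposite inequality. Then $K_i$ and $M_i$ lie between $\frac12\kappa mq_i$ and $\frac32\kappa mq_i$.

Put $\eta=\lambda(1/K_0+1/K_1)$. By (9),

$$\eta\le C\kappa^5,\qquad c\lambda\kappa^{-2}\le\frac{\eta m^2}{M_i}\le C\lambda\kappa^{-2}.\tag{13}$$

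Given $H$, the four matchings formed by the red or blue edges with label $0$ or $1$ are independent and uniform. We average first over the red ones and then over the blue ones.

*Red edges.* On $\mathcal E$, let $A_i$ be the $K_i\times K_i$ block of $A$ indexed by the sockets with label $i$. Then

$$\mathbb E_\sigma[\Phi\mid H,\pi_B]=\prod_i\frac{\mathrm{per}A_i}{K_i!}.$$

Let $\chi=\sigma-K_1/K$ on the red sockets of either side. The projection $\Pi$ maps the indicator of label $1$ to $\chi$ and the indicator of label $0$ to $-\chi$. So $A_i$ has average entry $1-\lambda K_i^{-2}\chi^TL\chi$, and (8) gives

$$\mathbb E_\sigma[\Phi\mid H,\pi_B]\le n^C\exp(-\eta\,\chi^TL\chi).$$

This bound also holds outside $\mathcal E$, where $\Phi=0$.

*Blue edges.* Define $\tilde f,\tilde f',\tilde F_i,\tilde F_i',\tilde V,\tilde V'$ as before, with $\chi$ in place of $\xi$. They depend only on $H$, we have $|\tilde f|,|\tilde f'|\le1$, and

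$$\chi^TL\chi=\sum_{a\in\mathcal V_B}\tilde f'(a)\tilde f(\pi(a)).$$

The average of $\exp(-\eta\chi^TL\chi)$ over $\pi_B$ is therefore again a product of two normalized permanents. The entries are $\exp(-\eta\tilde f'(a)\tilde f(b))\in[1/2,3/2]$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the block with label $i$ has average entry at most

$$1-\eta\frac{\tilde F_i\tilde F_i'}{M_i^2}+\eta^2\frac{\tilde V\tilde V'}{M_i^2}.$$

A second application of (8) yields

$$\mathbb E_\sigma[\Phi\mid H]\le n^C\exp\left(\sum_i\frac\eta{M_i}\left(-\tilde F_i\tilde F_i'+\eta\tilde V\tilde V'\right)\right).\tag{14}$$

*The exponent.* We have

$$|\chi-\xi|=\frac{|q_0K_1-q_1K_0|}{K}\le\frac{2\Delta}\kappa.$$

The row and column sums of $T$ are at most $1$, so $|\tilde f-f|$ and $|\tilde f'-f'|$ obey the same bound. There are at most $\frac32\kappa m$ blue edges. Hence each of $\tilde F_i,\tilde F_i',\tilde V,\tilde V'$ is within $Cm\Delta$ of the mean of the corresponding quantity without a tilde.

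By Lemma 3.2(a), the means of $F_i$ and $F_i'$ have the same sign, and

$$\frac{\tilde F_i\tilde F_i'}{m^2}\ge c\kappa^4\theta^{2k}-C\kappa^2\theta^k\Delta-C\Delta^2\ge c'\kappa^4\theta^{2k}-C'\Delta^2.$$

By Lemma 3.2(b) and (13),

$$\frac{\eta\tilde V\tilde V'}{m^2}\le C\kappa^5(\theta^{2k}+\Delta^2).$$

Since $\kappa\to0$, the inner bracket in (14) is at most $m^2(-c\kappa^4\theta^{2k}+C\Delta^2)$. Together with (13), this proves (12).

Finally, $\lambda\kappa^{-2}\le n\kappa^4=o(n\kappa^2)$. By Lemma 3.2(c) we may average (12) over $H$ to obtain

$$\mathbb E_\sigma[\Phi]\le n^C\exp(-c\lambda\kappa^2\theta^{2k}).$$

By (11) and $\lambda\le n\kappa^6$, the atypical labelings contribute at most $C\sqrt n\,e^{\lambda-cn\kappa^2}\le e^{-\lambda}$ to the average in (10), which is absorbed in this bound. Since $\lambda\kappa^2\theta^{2k}=(D\theta)^{2k}/(4\ln^3n)$, the lemma follows from (10) and Lemma 3.1(a). □

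**Theorem 3.4** [Weight Distribution] Let $3\le l<r$ and let $I\subset(0,\omega_*)$ be a compact interval. For all sufficiently large $n$ with $r\mid nl$:

(a) there is a simple graph $G$ in $\mathbb G(n,l,r)$ that satisfies (2);

(b) inequality (4) holds for all $\omega\in I$ and $\ln^2n\le t\le n^{\gamma(\omega)}/\ln^6n$.

*Proof.* Note that $(D\theta)^{2k}=(D^{2k})^\gamma$. On $I$, the exponent $\gamma=\gamma(\omega)$ is bounded away from $0$ and is less than $1/2$. Weights with $\bar N(n\omega)=0$ satisfy both claims trivially.

(a) Take the largest $k$ allowed by (9). Then

$$\frac{(D\theta)^{2k}}{\ln^3n}\ge\frac{cn^\gamma}{\ln^{11/2}n}.\tag{15}$$

Apply Lemma 3.3, Markov's inequality and a union bound over at most $n$ weights. This shows that (2) holds with $\mathrm Q$-probability $1-o(1)$. By Lemma 3.1(c), it holds for some simple graph.

(b) Let $C_1$ be a large constant, and take the least $k$ with

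$$(D\theta)^{2k}\ge C_1t\ln^3n.\tag{16}$$

Then $D^{2k}\le C(t\ln^3n)^{1/\gamma}\le Cn/\ln^6n$. So (9) holds, and $\lambda=o\big((t\ln^3n)^{1/\gamma}\big)$.

Let $\mathcal F=\{N(G,n\omega)\le e^{-t}\bar N(n\omega)\}$. Lemma 3.3 and Markov's inequality give $\mathrm Q(\mathcal F\cap\mathcal E)=1-o(1)$. By Lemma 3.1(a), $\mathrm P(\mathcal F)\ge e^{-\lambda}\mathrm Q(\mathcal F\cap\mathcal E)$, which implies (4). □

**Theorem 3.5** [Minimum Distance] Let $3\le l<r$ satisfy $\omega_{\min}<\omega_*$, and put $\gamma=\gamma(\omega_{\min})$. For all sufficiently large $n$ with $r\mid nl$, and all $\ln^2n\le t\le n^\gamma/\ln^6n$,

$$\mathrm P\left(G\text{ is simple and }d_{\min}(G)>n\omega_{\min}+t\right)\ge\exp\left(-(t\ln^3n)^{1/\gamma}\right).$$

In particular, some simple $(l,r)$-regular graph satisfies (3).

*Proof.* Take any $k$ that satisfies (9) and (16) with $\theta=\theta(\omega_{\min})$.

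We first exclude small weights. Apply Lemma 3.1(b) to each word of weight $w$, with $U$ the set of sockets of its support. Together with (6), this gives

$$\mathbb E_{\mathrm Q}N(G,w)\le\left(9^lC\sqrt{w/n}\right)^w.$$

Choose $\omega_0\in(0,\omega_{\min})$ with $9^lC\sqrt{\omega_0}\le1/2$. By dominated convergence, the sum over $1\le w\le n\omega_0$ tends to zero.

Next let $n\omega_0\le w\le n\omega_{\min}+t$. These relative weights lie in a fixed compact subinterval of $(0,\omega_*)$. Since $W$ is smooth and nonpositive up to $\omega_{\min}$, (6) gives $\bar N(w)\le(m+1)e^{Ct}$. Since $\theta$ is smooth and decreasing, and $kt/n\to0$, we have $\theta(w/n)^{2k}\ge\frac12\theta(\omega_{\min})^{2k}$. Lemma 3.3 now gives

$$\sum_{n\omega_0\le w\le n\omega_{\min}+t}\mathbb E_{\mathrm Q}[N(G,w)1_{\mathcal E}]\le n^Ce^{Ct-cC_1t}=o(1),$$

provided $C_1$ is large enough.

Thus $d_{\min}(G)>n\omega_{\min}+t$ with $\mathrm Q$-probability $1-o(1)$. By Lemma 3.1(a) and (c), the event in the theorem has $\mathrm P$-probability at least $\frac12e^{-D/2}e^{-\lambda}$. As in Theorem 3.4(b), the least $k$ satisfying (16) also satisfies (9) and has $\lambda=o\big((t\ln^3n)^{1/\gamma}\big)$. □

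By (15), the largest $k$ allowed by (9) also satisfies (16). So when $\omega_{\min}<\omega_*$, a single simple graph has both properties (2) and (3).

For example, the $(3,6)$ ensemble has $\omega_{\min}=0.0227\ldots$ [1, Table 1]. Inequality (7) gives $D\theta(\omega_{\min})>1.8>10^{1/4}$, so $\gamma>1/4$. For every sufficiently large even $n$, there is therefore a $(3,6)$-regular code with

$$d_{\min}>n\omega_{\min}+n^{1/4}.$$

## 4 Moment Calculations for Stopping Set Distribution

A set of variable nodes is a stopping set if no check node receives exactly one edge from it. Let $S(G,ns)$ count the stopping sets of size $ns$. Its ensemble average $\bar S(ns)$ is given by (5) with $p$ replaced by $\beta(x)=(1+x)^r-rx$ [18].

For $0<s<1$, replace $\mu_\omega$ by the distribution on vectors of weight $j\ne1$ with probabilities $x_s^j/\beta(x_s)$ and mean weight $rs$. Let $\theta_\beta(s)$ be its correlation coefficient. Both formulas in (7) remain valid for $\theta_\beta$ and the stopping set growth rate, with the same proofs.

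The convex range is thus $\{s:D\theta_\beta(s)>1\}$, and it contains $(0,\frac{l-2}{D-1})$. On this range put $\gamma_\beta(s)=\ln(D\theta_\beta(s))/\ln D$.

**Theorem 4.1** [Stopping Set Distribution] Let $3\le l<r$ and let $I\subset(0,1)$ be a compact interval on which $D\theta_\beta>1$. For all sufficiently large $n$ with $r\mid nl$, there is a simple graph $G$ in $\mathbb G(n,l,r)$ with

$$S(G,ns)\le\exp\left(-\frac{n^{\gamma_\beta(s)}}{\ln^8n}\right)\bar S(ns)\qquad\text{for all }s\in I.$$

Moreover, for $s\in I$ and $\ln^2n\le t\le n^{\gamma_\beta(s)}/\ln^8n$,

$$\mathrm P\left(S(G,ns)\le e^{-t}\bar S(ns)\right)\ge\exp\left(-(t\ln^3n)^{1/\gamma_\beta(s)}\right).$$

*Proof.* The construction of $\mathrm Q$ does not refer to the constraint at a check node. In the definition of a labeling, replace "even weight" by "weight different from one". Then (10) holds for $S$. So does (11), now without a parity restriction, because the weights $0,2,3$ are all allowed.

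Beyond (10) and (11), the proofs of Lemmas 3.2 and 3.3 use only that $q_0,q_1\ge c$ and $1/D\le\theta\le1-c$. These bounds hold on $I$. Indeed, $\theta_\beta$ is continuous, and it is less than $1$ because two given coordinates differ with positive probability. Hence Lemma 3.3 holds for $S$.

We now repeat the proof of Theorem 3.4, using $\gamma_\beta\le1-c$ in place of $\gamma<1/2$. The right side of (15) becomes $cn^{\gamma_\beta}/\ln^{3+5\gamma_\beta}n$, which is of larger order than $n^{\gamma_\beta}/\ln^8n$. The least $k$ satisfying (16) has $D^{2k}\le Cn/\ln^{5/\gamma_\beta}n$, so (9) holds. The remaining steps are unchanged. □

## 5 Discussion

Table 1 gives numerical values at $\omega_{\min}$. Theorem 3.5 applies when the entry in the third column exceeds $1$.

| $(l,r)$ | $\omega_{\min}$ | $D\theta(\omega_{\min})$ | $\gamma(\omega_{\min})$ |
|---|---|---|---|
| $(3,4)$ | 0.112 | 1.56 | 0.25 |
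| $(3,6)$ | 0.023 | 1.85 | 0.27 |
| $(4,8)$ | 0.063 | 2.14 | 0.25 |
| $(5,10)$ | 0.084 | 2.08 | 0.20 |
| $(6,12)$ | 0.096 | 1.86 | 0.16 |
| $(6,8)$ | 0.207 | 0.82 | – |
| $(12,24)$ | 0.109 | 0.42 | – |

***Table 1:*** *The exponent of the gain in minimum distance (rounded).*

For the last two pairs, $\omega_{\min}$ lies in the concave range and we obtain no gain. Where there is a gain, it is sublinear and asymptotic. The limiting relative distance guaranteed by (3) is still $\omega_{\min}$, and the logarithmic factors make the bound ineffective at practical lengths.

The codes can be sampled in randomized polynomial time. Steps 1 and 2 are elementary, and Step 3 can be performed with total variation error $o(1)$ by the algorithm of Jerrum, Sinclair and Vigoda [19]. Take the largest $k$ and repeat until the graph is simple. With probability $1-o(1)$ the output satisfies (2), and also (3) when $\omega_{\min}<\omega_*$.

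The following heuristic explains the exponent. A cycle through $j$ variable nodes multiplies the expected number of codewords by about $1+\theta^j$, and a random graph has about $D^j/(2j)$ such cycles. Up to logarithmic factors, removing them lowers $\ln N$ by $(D\theta)^j$ and lowers the log-probability by $D^j$. This is the tradeoff in (4), and our construction follows it until $D^j$ is nearly $n$.

We have not proved a matching upper bound for (4). It also remains open whether some regular codes, perhaps algebraic ones, gain more than $n^{\gamma+o(1)}$ in distance.

## 6 Appendix

We prove Lemma 3.2. Fix a typical $\sigma$. Since $2k\le1/\kappa$ and $\theta\ge1/D$, we have

$$c\theta^k\le\hat\theta^k\le C\theta^k,\qquad(1-2\kappa)^{2k-1}\ge c,\qquad\frac{k^2D^k}n\le\kappa^3D^{-k}\le\kappa^3\theta^k.\tag{17}$$

The last estimate uses (9). The first also holds with $k$ replaced by any exponent between $0$ and $2k$.

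*Exploration.* A walk is specified by its first socket and a sequence of $k$ choices, each taking one of $D$ values. Follow one or two walks from a common socket, revealing edges of $\pi$ only when they are needed. Reveal also the edges at the end sockets. The partner of a socket is uniform among the unmatched sockets of the other side that have the same label.

In the *ideal* exploration, the partner is uniform among all sockets of the other side with that label, and each new edge leads to a fresh copy of the node selected. Every label class has at least $cn$ sockets, and only $O(k)$ edges are revealed. So the two explorations can be coupled in such a way that, with probability $1-O(k^2/n)$, they agree and no new edge leads to a node already visited.

In the ideal exploration, the edge colors are independent of each other and of the labels. Along a walk with uniform choices, the labels form a Markov chain that changes state only inside check nodes. This chain is reversible, with stationary law $(q_0,q_1)$ and one-step correlation $\hat\theta$. As there are only two states, each passage through a check node multiplies the conditional mean of $\xi$ by $\hat\theta$.

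*Multiple walks.* Let $\bar T(u,v)$ be $D^{-k}$ times the number of open walks from $u$ to $v$. Then $\bar T\ge T$, and $\bar T$ also has row and column sums at most $1$.

The quantity $D^k\sum_{u,v}(\bar T-T)(u,v)$ is at most the number of pairs of distinct walks with the same first socket and the same last socket. Two different choice sequences from a given socket can end at the same socket only if the exploration revisits a node. Hence

$$\mathbb E_\sigma\sum_{u,v}(\bar T-T)(u,v)\le D^{-k}\cdot mD^{2k}\cdot\frac{Ck^2}n\le Cm\kappa^3\theta^k.\tag{18}$$

Replacing $T$ by $\bar T$ changes each of $F_i,F_i',V,V'$ by at most $2\sum_{u,v}(\bar T-T)(u,v)$. By (18), we may therefore prove (a) and (b) with $\bar T$ in place of $T$.

*Proof of (a).* With this replacement, $\mathbb E_\sigma F_i/m$ is the mean, over a uniformly chosen walk, of

$$\xi(u_1)\,1\{\sigma(v_k)=i\}\,1\{u_1\text{ is red},\ v_k\text{ is blue, the walk is open}\}.$$

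We have $1\{\sigma=i\}=q_i+(2i-1)\xi$. So in the ideal exploration this mean equals

$$(2i-1)\,\omega(1-\omega)\,\hat\theta^k\,\kappa^2(1-2\kappa)^{2k-1}.$$

By (17), its absolute value lies between $c\kappa^2\theta^k$ and $C\kappa^2\theta^k$, while the coupling error is $O(\kappa^3\theta^k)$. The computation for $F_i'$ is the same, with the two ends exchanged.

*Proof of (b).* Enlarge $V'$ by extending its sum to all $a\in\mathcal V$. After division by $m$, its mean is that of $\xi(v_k)\xi(\tilde v_k)$ times an indicator involving only colors. Here $v_k$ and $\tilde v_k$ are the ends of two independent uniform walks from a common uniform socket.

Consider the ideal exploration. The probability that the two choice sequences agree in their first $j$ rounds is $D^{-j}$. Suppose that they first differ in round $j+1$, and condition on the first $j+1$ rounds. This fixes the shape of the explored tree, and hence the probability of the color event. Each walk then passes through $k-j-1$ further check nodes, independently of the other. The conditional mean is thus at most $\hat\theta^{2(k-j-1)}$ in absolute value.

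Adding the case of identical sequences and the coupling error, and using $1/D\le\theta\le1-c$, we obtain

$$\frac{\mathbb E_\sigma V'}m\le C\sum_{j=0}^kD^{-j}\theta^{2(k-j)}+\frac{Ck^2}n\le C\sum_{j=0}^k\theta^{2k-j}+C\theta^k\le C\theta^k.$$

For $V$, run the walks backwards from a uniform check socket.

*Proof of (c).* Change the color of one variable socket, or exchange the partners of two variable sockets with the same label. At most four sockets are affected. They lie on $O(kD^k)$ walks, before or after the change, and every other walk keeps its colors. Hence the matrices

$$T(u,v)1\{u\text{ red},\ v\text{ blue}\}\qquad\text{and}\qquad T(u,v)1\{u\text{ blue},\ v\text{ red}\}$$

change by $O(k)$ in entrywise $\ell^1$ norm. Since $|\xi|,|f|,|f'|\le1$, each of the ten statistics changes by $O(k)$.

Expose the $m$ colors and the $m$ values of $\pi$ one at a time. The completions of two possible outcomes of a step correspond bijectively through one change of the above kind, as in the usual switching argument [20]. So the Doob martingale of each statistic has increments $O(k)$. By Azuma's inequality, the probability that $\Delta>x$ is at most $20\exp(-cnx^2/k^2)$. Since $k\le1/\kappa$, integrating this bound proves (c) with a smaller constant $c$. □
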